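# The Secrecy Capacity Region of the Gaussian Cognitive Radio Channel with Weak Interference, Two Confidential Messages and a Deterministic Primary Encoder

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Cognitive Radio Channel (CRC) with confidential messages, one of two transmitters knows both messages, and each message must be concealed from the unintended receiver. We adopt the model of Farsani and Ebrahimpour, in which the cognitive encoder is stochastic and the primary encoder is deterministic. With both messages confidential, they solved the Gaussian channel in a degraded case, where the primary user obtains no secrecy. In this paper, the secrecy capacity region is determined for every real Gaussian CRC with weak interference at the primary receiver. The powers and the other cross gain are arbitrary. The optimal scheme combines zero forcing of the primary signal, wiretap coding, and time sharing with power control. The converse rests on an extremal entropy inequality for nearly independent random vectors. As a special case, we obtain the secrecy capacity region of the weak Gaussian Z-interference channel in which the interfered link uses a deterministic encoder.**

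***Keywords*—Cognitive Radio Channel; Secrecy Capacity Region; Z-Interference Channel; Extremal Inequality.**

## I. INTRODUCTION

A cognitive radio shares the spectrum with a licensed user and exploits what it knows about that user's transmission. In the information theoretic model of [2], the cognitive transmitter knows the primary message in advance. For the Gaussian channel with weak interference, the capacity region was found in [3, 4]. It is achieved by relaying the primary signal and precoding against it.

Users who share a band may also need to hide their messages from each other. Information theoretic secrecy was developed for the wiretap channel in [5–7]. The Gaussian multi-antenna broadcast channel with two confidential messages was solved in [8]. A cognitive model in which both receivers decode the primary message was solved in [9].

Farsani and Ebrahimpour [1] studied the CRC with two confidential messages and a deterministic primary encoder. They gave general inner and outer bounds, and they found the Gaussian secrecy capacity region when only the cognitive message is confidential. For two confidential messages, their Gaussian result requires the product of the cross gains to equal one. The primary secrecy rate is then zero.

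The remaining problem has a difficulty that the broadcast channel does not have. The primary codeword is a function of the primary message, so the whole codeword must be hidden from the cognitive receiver. This forces the signal at that receiver to be nearly independent of the primary codeword. The CRC then behaves like a Gaussian Z-interference channel with a confidential message. That channel was studied in [10, 11], and [11] gave a Sato-type outer bound for a deterministic encoder on the interfered link.

The entropy functional that arises is known from the Z-interference channel without secrecy, where power control is important [12]. Costa, Nair, Ng and Wang [13] conjectured that, under a covariance constraint, it is maximized by Gaussian inputs. Liu [14] disproved this. He also showed that the Gaussian optimizers with power control lie in a stable regime, and proposed an amended conjecture. Converse results at and near the corner points appear in [15, 16].

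In this paper, we prove that Gaussian inputs maximize this functional when the two powers are charged at scalar prices, which is the form appropriate to power control. The inequality tolerates a dependence between the inputs that is sublinear in the block length. We use it to determine the secrecy capacity region of the model of [1] throughout the weak interference regime. Outside this regime the cognitive secrecy rate is zero [1, Cor. 2]. The result therefore covers every real scalar Gaussian CRC in this model in which both users can have positive secrecy rates.

Section II gives the definitions, and Section III the main results. The extremal inequality is proved in the Appendix.

## II. Preliminaries and Definitions

Logarithms are natural, $\psi(x)=\frac12\log(1+x)$, and $[x]_+=\max\{x,0\}$. Random vectors take values in $\mathbb R^n$ and have finite second moments. We write $\langle U,V\rangle=\mathbb E[U\cdot V]$ and $\|U\|^2=\langle U,U\rangle$. The symbols $G_v,G_v'$ denote $\mathcal N(0,vI_n)$ vectors independent of all other variables, and $\gamma_v$ is their density.

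The Gaussian CRC is

$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2, \tag{1}$$

where $Z_1,Z_2$ are white Gaussian noises of unit variance. All signals denote blocks of length $n$. The power constraints are $\|X_i\|^2\le nP_i$, with $P_i>0$. The interference is *weak* if $|b|\le1$.

***Definition 1:*** A code has independent uniform messages $M_1,M_2$. The cognitive input $X_1$ is a stochastic function of $(M_1,M_2)$. The primary input $X_2$ is a deterministic function of $M_2$. Receiver $i$ estimates $M_i$ from $Y_i$.

***Definition 2:*** The *secrecy capacity region* is the set of pairs $(R_1,R_2)$ that are limits of the rates of a sequence of codes with vanishing error probability and

$$I(M_1;Y_2)=o(n),\qquad I(M_2;Y_1)=o(n). \tag{2}$$

This agrees with [1, Def. 4]. We use four standard facts.

* **F1.** The entropy power $v\mapsto e^{2h(A+G_v)/n}/(2\pi e)$ is concave [18] and has slope at least one.
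* **F2.** Let a $2\times2$ matrix $H$ act on a pair $(T,X)$, and observe the result in unit white Gaussian noise. The mutual information depends only on $\Lambda=H^{\mathsf T}H$. Its differential is $\frac12\operatorname{tr}(\mathsf E\,d\Lambda)$, where $\mathsf E$ is the Gram matrix of the two estimation errors [19, 20]. This includes the scalar I-MMSE and de Bruijn identities.
* **F3.** Under weak convergence with bounded second moments, $h(A+G_v)$ is continuous and $h(A)$ is upper semicontinuous (see, e.g., [21]).
* **F4.** If $d\le u$ and $M$ is a function of $G_d+G'_{u-d}$, then $\operatorname{Var}\mathbb E[M|G_d]\le(d/u)\operatorname{Var}M$ [22].

## III. Main Results

We first state the inequality behind the converse. Fix $0<N<1$ and $\mu,\tau,\nu>0$. For jointly distributed $T,X$, define

$$\begin{aligned}
J(T,X)&=I(T,X;T+X+G_1)-(1+\mu)I(X;X+G_1)+\mu I(X;X+G_N),\\
\Gamma&=I(T;X+G_N)+\big\|\mathbb E[T|X+G_N]\big\|^2,\\
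g^*&=\max_{s,k\ge0}\Big\{\log(1+s+k)-(1+\mu)\log(1+s)+\mu\log\Big(1+\frac sN\Big)-\frac k\tau-\nu s\Big\}.
\end{aligned}$$

***Theorem 1)*** *For every $\epsilon>0$ there is a constant $C=C(\epsilon,N,\mu,\tau,\nu)$ such that, for all $n$ and all $(T,X)$,*

$$J(T,X)-\frac{\|T\|^2}{2\tau}-\frac{\nu\|X\|^2}{2}\le\frac n2g^*+\epsilon\big(n+\|T\|^2+\|X\|^2\big)+C\,\Gamma. \tag{3}$$

If $T$ is centered and independent of $X$, then $\Gamma=0$ and both error terms can be dropped. Equality is then attained by white Gaussian vectors. This is consistent with the counterexamples of [14], in which the power of $T$ is constrained rather than priced.

The proof is given in the Appendix. We first eliminate $T$ by means of a rate-distortion functional. To a maximizer of the resulting problem we attach a probability measure on Gaussian variances. A maximum principle in the parameters then shows that the optimal value is the Gaussian one. Finally, two deformations of the channel account for the noise $G_N$.

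We now give the capacity result.

***Theorem 2)*** *Consider the Gaussian CRC (1) with $|b|\le1$, two confidential messages and a deterministic primary encoder. The secrecy capacity region is the closure of*

$$\bigcup\left\{\begin{array}{l}(R_1,R_2)\in\mathbb R_+^2:\\[2pt]
R_1\le\mathbb E\big[\psi(p_1(Q))-\psi(b^2p_1(Q))\big]\\[4pt]
R_2\le\mathbb E\,\psi\!\left(\dfrac{(1-ab)^2p_2(Q)}{1+b^2p_1(Q)}\right)\end{array}\right\}, \tag{4}$$

*where the union is over finite-valued $Q$ and functions $p_1,p_2\ge0$ satisfying*

$$\mathbb E[p_1(Q)+a^2p_2(Q)]\le P_1,\qquad \mathbb E[p_2(Q)]\le P_2. \tag{5}$$

*Proof of Theorem 2)* For the direct part, time sharing reduces the problem to constant $p_1,p_2$. The primary transmitter uses a Gaussian codebook of power $p_2$. The cognitive transmitter encodes $M_1$ into a Gaussian wiretap codeword $X_0$ of power $p_1$, and sends $X_1=X_0-aX_2$. Then

$$Y_1=X_0+Z_1,\qquad Y_2=(1-ab)X_2+bX_0+Z_2. \tag{6}$$

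Thus $Y_1$ is independent of $M_2$. Even when given $M_2$, receiver 2 sees $X_0$ only through $bX_0+Z_2$, so the rate $R_1$ in (4) is secure [7]. Receiver 2 attains the rate $R_2$ by treating $bX_0$ as noise. The usual random coding selection gives one pair of codebooks that meets all the requirements.

For the converse, take any sequence of codes as in Definition 2. Define $X_0=X_1+aX_2$, so that (6) holds. Put $T=(1-ab)X_2$, $X=bX_0$ and $N=b^2$. Assume first that $0<|b|<1$.

*Step 1: Rate bounds.* We have $bY_1=X+G_N$ and $Y_2=T+X+G_1$. The vector $X+G_1$ is a degraded version of $Y_1$, so (2) gives $I(M_2;X+G_1)=o(n)$. Since $T$ is a function of $M_2$, Fano's inequality yields

$$nR_2\le h(Y_2)-h(X+G_1|M_2)+o(n)=h(Y_2)-h(X+G_1)+o(n). \tag{7}$$

Similarly,

$$\begin{aligned}
nR_1&\le I(M_1;Y_1|M_2)-I(M_1;X+G_1|M_2)+o(n)\\
&\overset{(a)}\le I(X;X+G_N|M_2)-I(X;X+G_1|M_2)+o(n)\\
&\overset{(b)}=I(X;X+G_N)-I(X;X+G_1)+o(n),
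\end{aligned} \tag{8}$$

where (a) follows from degradedness and (b) from (2). Hence

$$n(R_2+\mu R_1)\le J(T,X)+o(n).$$

*Step 2: Removal of residual correlation.* We use a Gaussian form of the wringing argument [23, 24]. Let $U=\sqrt\sigma X_2+G_1'$. By F2,

$$\int_0^\infty\big\|\mathbb E[X_2|U,Y_1]-\mathbb E[X_2|U]\big\|^2d\sigma\le2I(X_2;Y_1)=o(n).$$

We can therefore choose $\sigma=\sigma_n\to0$ for which the integrand is $o(n)$. Since $I(U;X_2)\le n\sigma P_2/2=o(n)$, conditioning on $U$ changes each term of $J$ by $o(n)$.

Write $X_i^\circ=X_i-\mathbb E[X_i|U]$, and define $T^\circ,X^\circ$ in the same way. We have

$$I(X_2;Y_1|U)=o(n),\qquad\|\mathbb E[X_2^\circ|U,Y_1]\|^2=o(n).$$

Thus the value of $\Gamma$ for $(T^\circ,X^\circ)$ given $U$ has mean $o(n)$. Moreover,

$$\langle X_0^\circ,X_2^\circ\rangle=\big\langle X_0^\circ+Z_1,\mathbb E[X_2^\circ|U,Y_1]\big\rangle=o(n).$$

Since $X_1^\circ=X_0^\circ-aX_2^\circ$, it follows that

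$$\|X_0^\circ\|^2+a^2\|X_2^\circ\|^2\le nP_1+o(n),\qquad\|X_2^\circ\|^2\le nP_2. \tag{9}$$

*Step 3: The outer bound.* Fix $\lambda_1,\lambda_2>0$. Set $\nu=\lambda_1/b^2$ and $\tau=(1-ab)^2/(\lambda_1a^2+\lambda_2)$. If $ab=1$, then $T=0$ and we take $\tau=1$ instead, which makes $k=0$ optimal in $g^*$.

Apply Theorem 1 given $U$, average, and use (9). Letting $n\to\infty$ and then $\epsilon\to0$, we obtain

$$2(R_2+\mu R_1)\le\lambda_1P_1+\lambda_2P_2+\max_{p_1,p_2\ge0}\big\{2r_2+2\mu r_1-\lambda_1(p_1+a^2p_2)-\lambda_2p_2\big\}. \tag{10}$$

Here $r_1,r_2$ are the expressions under the expectations in (4).

The supremum of $R_2+\mu R_1$ over (4) is finite, concave and nondecreasing in $(P_1,P_2)$. By Lagrange duality, twice this supremum is the infimum of the right side of (10) over $\lambda_1,\lambda_2>0$. The closure of (4) is compact, convex and closed under decreasing the rates. Since $\mu>0$ is arbitrary, it contains $(R_1,R_2)$.

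*The endpoints.* Step 2 and (9) hold for every $b$. If $b=0$, the Gaussian capacity formula given $U$ yields $R_1\le\psi(\|X_0^\circ\|^2/n)+o(1)$ and $R_2\le\psi(\|X_2^\circ\|^2/n)+o(1)$, as required.

If $|b|=1$, then (8) gives $R_1=0$. Apply Lemma 1(iv) of the Appendix to (7), given $U$. Use the bound $\Phi_\tau(X+G_1)\le h(X+G_1)+D(G_1\|G_\tau)$, which follows by taking $\pi$ to be the law of $X$. With $K=(1-ab)^2\min\{P_2,P_1/a^2\}$, this gives $2R_2\le\log\tau-1+(1+K)/\tau$. The choice $\tau=1+K$ yields $R_2\le\psi(K)$. ■

***Corollary 1)*** *Under the assumptions of Theorem 2, the largest secrecy rate of the primary user is*

$$\psi\big((1-ab)^2\min\{P_2,P_1/a^2\}\big),$$

*where $P_1/0=\infty$.*

*Proof of Corollary 1)* In (4), take $p_1=0$ and use the concavity of $\psi$. ■

***Remark 1:*** When only $M_1$ is confidential, dirty paper coding makes the region independent of $a$ [1, Cor. 3]. When $M_2$ is also confidential, the cognitive transmitter must pay the full power $a^2p_2$ needed to cancel the primary signal. Neither precoding nor relaying part of $M_2$ improves on this for $|b|\le1$.

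***Remark 2:*** Time sharing cannot be omitted. Let $a=0$, $b^2=1/2$, $P_1=10$ and $P_2=1$. Equal time division achieves $R_1=\frac14\log\frac{21}{11}$ and $R_2=\frac14\log3>0.274$. With constant powers, this $R_1$ needs $p_1>1.23$, and then $R_2<0.242$.

***Corollary 2)*** *Consider the Gaussian Z-interference channel given by (1) with $a=0$ and $|b|\le1$, where transmitter 1 does not know $M_2$. Let $M_1$ be confidential from receiver 2, and let encoder 2 be deterministic. The secrecy capacity region is given by Theorem 2 with $a=0$.*

*Proof of Corollary 2)* Every such code is a CRC code with $I(M_2;Y_1)=0$. Conversely, for $a=0$ the scheme of Theorem 2 does not use $M_2$ at transmitter 1. ■

## Conclusion

We determined the secrecy capacity region of the Gaussian CRC with weak interference, two confidential messages and a deterministic primary encoder. The optimal scheme uses cognition only to cancel the primary signal at the cognitive receiver. Three questions are not settled here: the largest primary secrecy rate for $|b|>1$, the full region with partial equivocation, and the region with a stochastic primary encoder.

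## Appendix

### A. A rate-distortion functional

For $B$ with density $p$, define

$$\Phi_\tau(B)=\inf_\pi\mathbb E\big[-\log(\pi*\gamma_\tau)(B)\big],$$

where $\pi$ ranges over probability measures. This is the dual form of the quadratic rate-distortion Lagrangian, and the optimality condition used below is classical [25]. We write $\Delta$ for the Laplacian.

*Lemma 1) The infimum is attained. Let $V=-\log(\pi*\gamma_\tau)$ for an optimal $\pi$, and let $m=\nabla V(B)$. Then:*

*(i) For every $\hat B$, $\Phi_\tau(B)\le I(B;\hat B)+\|B-\hat B\|^2/(2\tau)+\frac n2\log2\pi\tau$. Also, $0\le\Phi_\tau(B+G_\delta)-\Phi_\tau(B)\le n\delta/(2\tau)$.*

*(ii) $\tau\,\mathbb E\Delta V(B)=n-\langle m,B\rangle+\tau\|m\|^2$.*

*(iii) For every $B'$, $\Phi_\tau(B')\ge\mathbb EV(B')-D(B'\|B)$.*

*(iv) For every $T$, $h(T+B)\le\Phi_\tau(B)+\|T\|^2/(2\tau)+\|B\|\,\|\mathbb E[T|B]\|/\tau$.*

*Proof of Lemma 1)* For any $\pi$, the function $-\log(\pi*\gamma_\tau)$ is bounded below, grows at most quadratically, and has Hessian at most $I/\tau$. Its gradient therefore grows at most linearly.

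The first claim of (i) is Jensen's inequality with $\pi$ the law of $\hat B$. The second follows from translation invariance and the Hessian bound.

Take a vague limit of a minimizing sequence. By Fatou's lemma it attains the infimum. It has mass one, since otherwise normalization would improve it.

Put $q=\pi*\gamma_\tau$. Mixing $\pi$ with a point mass at $c$ shows that

$$\int\gamma_\tau(t-c)\frac{p(t)}{q(t)}\,dt\le1\quad\text{for all }c. \tag{A~1}$$

Integrating against $\pi$ shows that equality holds $\pi$-almost everywhere. At these points, the gradient of the left side vanishes.

Give $(\hat B,B)$ the law $\pi(dc)\gamma_\tau(t-c)p(t)/q(t)\,dt$, and set $e=B-\hat B$. The vanishing gradient means that $\mathbb E[e|\hat B]=0$. Also, $\tau m=\mathbb E[e|B]$ and $\tau^2\nabla^2V(B)=\tau I-\operatorname{Cov}(\hat B|B)$. Hence

$$\tau\langle m,B\rangle=\|e\|^2,\qquad\tau^2\mathbb E\Delta V=n\tau-\|e\|^2+\tau^2\|m\|^2,$$

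which proves (ii). We also get $\tau\|m\|\le\|e\|\le\|B\|$.

By (A~1), every mixture $q'=\pi'*\gamma_\tau$ satisfies $\int q'p/q\le1$. Jensen's inequality then gives (iii). For (iv), combine $h(T+B)\le\mathbb EV(B+T)$ with the Hessian bound and $\langle m,T\rangle=\langle m,\mathbb E[T|B]\rangle$. ■

### B. An inequality for one random vector

Let $0<d\le u$, $\mu,\tau>0$ and $\nu\ge0$. Put $\varphi_\tau(t)=\max_{k\ge0}\{\log(t+k)-k/\tau\}$ and

$$\begin{aligned}
F(A)&=\Phi_\tau(A+G_u)-(1+\mu)h(A+G_d)+\mu h(A)-\tfrac\nu2\|A\|^2,\\
f(x)&=\varphi_\tau(x+u)-(1+\mu)\log(x+d)+\mu\log x-\nu x.
\end{aligned}$$

*Proposition 1) For every $A$, we have $F(A)\le\frac n2\sup_{x>0}f(x)$.*

We first record the shape of $f$. Define

$$\begin{aligned}
y(x)&=\frac{1+\mu}{x+d}-\frac\mu x+\nu,\\
z(x)&=1-(x+u)y(x)=\frac{\mu u}x-\frac{(1+\mu)(u-d)}{x+d}-\nu(x+u).
\end{aligned}$$

For $x\le\tau-u$, the derivative $f'=1/\tau-y$ has the sign of

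$$(1/\tau-\nu)x(x+d)-x+\mu d. \tag{A~2}$$

For $x\ge\tau-u$, the derivative $f'=z/(x+u)$ has the sign of

$$\mu ud+((1+\mu)d-u)x-\nu x(x+d)(x+u). \tag{A~3}$$

Both polynomials are positive at zero. The first has degree at most two, and the second is concave on $(0,\infty)$. Thus $f$ has at most two maximizers:

* a point $x_1<\tau-u$, which is the first positive root of (A~2) and satisfies $y'(x_1)>0$;
* a point $x_2\ge\tau-u$, which is the only zero of $z$.

By scaling, we take $\tau=1$ in the rest of this part. Fix $n$ and $\mu$, and let $\theta=(u,d,\nu)$. Define

$$\mathcal V(\theta)=\frac2n\sup_AF(A),\qquad E(\theta)=\mathcal V(\theta)-\sup f.$$

We must prove that $E\le0$.

*Lemma 2) The function $E$ is continuous and satisfies:*

*(i) $E\le[\log(1/u)]_+$;*

*(ii) $E\le0$ if $\nu\ge1$;*

*(iii) $\limsup_{d\to0}E\le0$, uniformly in $u\in[d,1]$ and $\nu\in[0,1]$.*

*Proof of Lemma 2)* Let $\mathsf N_t$ be the entropy power of $A+G_t$, and assume $\mathsf N_0>0$. For $w\ge d$, put $r=(\mathsf N_w-\mathsf N_0)/w\ge1$ and $x=\mathsf N_0/r$. Then $\mathsf N_w=r(x+w)$ and $\|A\|^2\ge nx$, while F1 gives $\mathsf N_d\ge r(x+d)$. Therefore

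$$\begin{aligned}
&h(A+G_w)-(1+\mu)h(A+G_d)+\mu h(A)-\tfrac\nu2\|A\|^2\\
&\qquad\le\tfrac n2\sup_x\{\log(x+w)+\chi(x)-\nu x\},
\end{aligned} \tag{A~4}$$

where $\chi(x)=\mu\log x-(1+\mu)\log(x+d)$.

If $u\ge1$, then $\Phi_1(A+G_u)=h(A+G_u)$. If $u<1$, Lemma 1(i) gives

$$\Phi_1(A+G_u)\le h(A+G_1)\le h(A+G_u)+\tfrac n2\log(1/u).$$

Claim (i) now follows from (A~4) and $\log\le\varphi_1$.

For (ii), let $x_*$ maximize $f$ and put $t=\max\{1,x_*+u\}$. Use the mixture $\gamma_t$ in $\Phi_1$. By F1 and $\nu\ge1/t$,

$$\tfrac2nF(A)\le\sup_x\{\log t-1+(x+u)/t+\chi(x)-\nu x\}.$$

The function in braces has exactly one critical point, which is its maximum. This point is $x_*$, and the value there is $f(x_*)$.

For (iii), apply Lemma 1(i) with $\hat B=A+G'_w$ and $w=\sqrt d$. Then (A~4) gives

$$\mathcal V\le u-1+w+\sup_x\{\log(1+x/w)+\chi(x)\}=u-1+\chi(\mu d)+o(1).$$

The last step follows on substituting $x=d\xi$. On the other hand, $f(\mu d)\ge u-1+\chi(\mu d)-\mu d$.

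Finally, $\mathcal V$ and $\sup f$ are locally Lipschitz in $(u,d)$, uniformly in $\nu$. They are finite, convex and lower semicontinuous in $\nu\ge0$. Hence they are continuous. ■

The next lemma represents a maximizer by a distribution of Gaussian variances. For a direction $\alpha=(\alpha_u,\alpha_d,\alpha_\nu)$, set

$$D_\alpha(x)=\alpha_uy(x)-\alpha_d\frac{1+\mu}{x+d}-\alpha_\nu x.$$

Also set

$$\beta(x)=(y(x)-1)z(x),\qquad\bar x=\frac{\mu ud}{[u-(1+\mu)d]_+}\in(0,\infty].$$

*Lemma 3) Let $u\le1$ and $\nu>0$. There is a probability measure $\kappa$ on $(0,\infty)$ such that:*

*(i) the lower derivative of $\mathcal V$ in any feasible direction $\alpha$ is at least $\int D_\alpha\,d\kappa$;*

*(ii) $\int\beta\,d\kappa\ge0$;*

*(iii) $\kappa$ is supported in $(0,\bar x]$.*

*Proof of Lemma 3) Existence.* Since $F(A)\le\frac n2\log(1/d)-\frac\nu2\|A\|^2$, a maximizing sequence has bounded second moments. Mixing $\pi$ with a Cauchy law of small weight makes $V$ grow logarithmically, at an arbitrarily small cost. Thus $\Phi_1(A+G_u)$ is an infimum of functionals that are continuous in the sense of F3. It follows from F3 that a maximizer $A$ exists. It is centered, by translation invariance of the other terms.

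Put $B=A+G_d$ and $B_u=B+G'_{u-d}$. Let $V$ and $m$ be given by Lemma 1 for $B_u$. Let $\rho_B=-\nabla\log p_B(B)$. A bar denotes conditional expectation given $A$.

*First variation.* Replace $A$ by $A+\epsilon w(A)$, with $w$ smooth and compactly supported. Bound $\Phi_1$ from below by Lemma 1(iii), where the divergence is $O(\epsilon^2)$. Bound the perturbed value of $h(B)$ from above by its cross entropy with $p_B$. Maximality gives

$$\mathbb E\operatorname{div}w(A)=\langle\rho,w(A)\rangle,\qquad\mu\rho:=(1+\mu)\bar\rho_B+\nu A-\bar m. \tag{A~5}$$

Note that $\rho\in L^2$. By a cutoff argument, (A~5) extends to smooth $w$ with $w(A)\in L^2$ and $\operatorname{div}w(A)\in L^1$. Testing with constants, $A$, Gaussian kernels and $\bar m$ gives, respectively,

$$\mathbb E\rho=0,\qquad\langle\rho,A\rangle=n,\qquad\mathbb E[\rho|B]=\rho_B,\qquad\langle\rho,\bar m\rangle=\mathbb E\Delta V(B_u).$$

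*The measure.* On centered square-integrable vector functions of $A$, define $\mathsf Pw=\mathbb E[\mathbb E[w|B]\,|A]$. This operator is self-adjoint, with spectrum in $[0,1]$. Zero is not an eigenvalue, because Gaussian convolution is injective. One is not an eigenvalue, because the law of $(A,B)$ is equivalent to the product of its marginals.

Let $\mathsf S=d\,\mathsf P(I-\mathsf P)^{-1}$, so that $\mathsf P=\mathsf S/(\mathsf S+d)$. The identity $\mathbb E[A|B]=B-d\rho_B$ gives $(I-\mathsf P)A=d\,\mathsf P\rho$, that is, $A=\mathsf S\rho$. Define $\kappa$ by

$$n\int\phi\,d\kappa=\langle A,\phi(\mathsf S)\rho\rangle.$$

By the spectral theorem, $\kappa$ is a probability measure. Equation (A~5) says that $\bar m=y(\mathsf S)A$. Consequently,

$$\|A\|^2=n\!\int\! x\,d\kappa,\qquad\|\rho_B\|^2=n\!\int\!\frac{d\kappa}{x+d},\qquad\mathbb E\Delta V(B_u)=n\!\int\! y\,d\kappa. \tag{A~6}$$

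Now keep $A$ fixed and vary $\theta$. Lemma 1(iii), de Bruijn's identity and (A~6) give (i).

*A norm inequality.* For every centered square-integrable function $M$ of $B_u$,

$$\|M\|^2\ge\|\bar M\|^2+u\|\mathsf S^{-1/2}\bar M\|^2. \tag{A~7}$$

To see this, let $M'=\mathbb E[M|B]$. For every $w$, we have $\|M'\|^2\ge2\langle\bar M,w\rangle-\langle w,\mathsf Pw\rangle$. Maximizing over $w$ gives $\|M'-\bar M\|^2\ge d\|\mathsf S^{-1/2}\bar M\|^2$. Applying F4 conditionally on $A$ then proves (A~7).

Taking $M=m$ gives $\|m\|^2\ge n\int(x+u)y^2d\kappa$. Gaussian integration by parts gives

$$\langle m,B_u\rangle=\langle\bar m,A\rangle+u\,\mathbb E\Delta V(B_u)=n\int(x+u)y\,d\kappa.$$

Substitution into Lemma 1(ii) proves (ii).

*Second variation.* Multiply the law of $A$ by $1+\epsilon w$, with $w$ bounded, scalar and centered. Use Lemma 1(iii) again. The coefficient of $\epsilon^2$ must be nonpositive, so

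$$(1+\mu)\langle w,\mathsf Pw\rangle\le\mu\|w\|^2+\|\mathbb E[w|B_u]\|^2.$$

This extends to all centered square-integrable vector functions. By duality, (A~7) bounds the last term by $\langle w,\mathsf S(\mathsf S+u)^{-1}w\rangle$. Hence every $x$ in the spectrum of $\mathsf S$ satisfies

$$\frac{(1+\mu)x}{x+d}\le\mu+\frac x{x+u},$$

which is equivalent to $x\le\bar x$. ■

*Proof of Proposition 1)* Suppose that the claim fails. By Lemma 2, $E=3\eta>0$ at some point with $u<1$ and $0<\nu<1$. For small $\nu_0>0$, maximize $E+\eta u$ over

$$0<d\le u\le1,\qquad\nu_0\le\nu\le1.$$

By Lemma 2, a maximizer exists. It has $E\ge2\eta$, $u<1$ and $\nu<1$, and $d$ is bounded away from zero uniformly in $\nu_0$.

Let $\mathcal M$ be the set of maximizers of $f$ at this point. The directional derivative of $\sup f$ is $\max_{\mathcal M}D_\alpha$, since $\varphi_1'(x+u)=y(x)$ on $\mathcal M$. Lemma 3(i) therefore gives

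$$\int D_\alpha\,d\kappa+\eta\alpha_u\le\max_{x\in\mathcal M}D_\alpha(x). \tag{A~8}$$

This holds whenever $\alpha_u\ge\alpha_d$, provided also that $\alpha_\nu\ge0$ if $\nu=\nu_0$.

*Case 1: $\nu>\nu_0$ and $\mathcal M=\{x_*\}$.* The directions $(0,0,\pm1)$ and $(0,-1,0)$ give

$$\int x\,d\kappa=x_*,\qquad\int\frac{d\kappa}{x+d}\le\frac1{x_*+d}.$$

By strict convexity, $\kappa$ is the point mass at $x_*$. The direction $(1,0,0)$ then gives $\eta\le0$, a contradiction.

*Case 2: $\nu>\nu_0$ and $\mathcal M=\{x_1,x_2\}$.* The function $\beta$ vanishes at both points, with $\beta'(x_1)>0$ and $\beta'(x_2)\ge0$. Let

$$L(x)=\frac{(x-x_1)(x-x_2)\,r(x)}{x(x+d)},$$

where $r$ is the affine function for which $L'=\beta'$ at $x_1$ and $x_2$. Then $r(x_1)<0\le r(x_2)$, so $r(0)$ and $r(-d)$ are negative.

By partial fractions, $L$ is a constant plus some $D_\alpha$. Its residue at $0$ is $-\mu\alpha_u$ and is negative. Its residue at $-d$ is $(1+\mu)(\alpha_u-\alpha_d)$ and is positive. Thus $\alpha_u>0$ and $\alpha_u>\alpha_d$.

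Next, $x^2(x+d)^2(L-\beta)$ is a polynomial of degree at most five. It equals $(x-x_1)^2(x-x_2)^2\ell(x)$, with $\ell$ affine. The double poles of $\beta$ give

$$\ell(0)=d^2\,\frac{\mu}{x_1^2}\cdot\frac{\mu u}{x_2^2},\qquad
\ell(-d)=d^2\,\frac{1+\mu}{(x_1+d)^2}\cdot\frac{(1+\mu)(u-d)}{(x_2+d)^2}.$$

Compare the first fractions using $y'(x_1)>0$, and the second fractions using $z(x_2)=0$. This gives $\ell(0)\ge\ell(-d)$. Since $\ell(0)>0$, we conclude that $L\ge\beta$ on $(0,\infty)$.

By Lemma 3(ii), $\int L\,d\kappa\ge0=\max_{\mathcal M}L$. This contradicts (A~8).

*Case 3: $\nu=\nu_0$ for every small $\nu_0$.* Let $\nu_0\to0$ along a sequence on which $(u,d)$ converges. Using the same maximizer $A$ at $\nu=0$ shows that

$$\nu\int x\,d\kappa\le\mathcal V(u,d,0)-\mathcal V(u,d,\nu)\to0.$$

Let $y_0,z_0$ denote $y,z$ with $\nu=0$. Then

$$\beta=(y_0+2\nu-1)z_0-\nu+\nu(1-\nu)(x+u).$$

The first term is $-\mu^2u/x^2+O(1+1/x)$. Lemma 3(ii) therefore bounds $\int x^{-2}d\kappa$ uniformly. Along a subsequence, $\kappa$ converges on $(0,\infty]$, and $1/x$ is uniformly integrable.

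In the limit we have $\nu=0$. Lemma 3(ii) and (iii) still hold, and so does (A~8) for $\alpha_\nu=0$. Here $\mathcal M$ is the set of maximizers of $f$ on $(0,\infty]$, with $f(\infty)=0$. By (A~2) and (A~3), $\mathcal M\subseteq\{x_1,\bar x\}$.

If $\mathcal M=\{\bar x\}$, the direction $(0,-1,0)$ and Lemma 3(iii) force $\kappa$ to be the point mass at $\bar x$. The direction $(1,0,0)$ again gives $\eta\le0$.

Otherwise $x_1\in\mathcal M$. Let $x_1'>x_1$ be the other root of (A~2). Then $\beta=rL$, where now

$$L(x)=\frac{(x-x_1)(1-x/\bar x)}{x(x+d)},\qquad
r(x)=\frac{x_1'-x}{x+d}\Big(\frac{\mu ud}x+[(1+\mu)d-u]_+\Big).$$

The function $r$ decreases while it is positive, and $r(x_1)>0$. Hence $\beta\le r(x_1)L$ on $(0,\bar x]$, and so $\int L\,d\kappa\ge0$.

The function $L$ vanishes on $\mathcal M$ and is a constant plus some $D_\alpha$ with $\alpha_\nu=0$. Its residues show, as before, that $\alpha_u>0$ and $\alpha_u>\alpha_d$. This contradicts (A~8). ■

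### C. Proof of Theorem 1

Proposition 1 allows $A=X+G_N$ to have any positive variance, whereas Theorem 1 needs the Gaussian maximum over variances of at least $N$. We close this gap by deforming the channel. Deformation along Gaussian channels is a standard device; see [17] for a recent use on the interference channel.

For $0<N_1<N_2\le v$ and $\nu\ge0$, define

$$\begin{aligned}
\mathcal F(T,X)&=I(T,X;T+X+G_v)-(1+\mu)I(X;X+G_{N_2})\\
&\qquad+\mu I(X;X+G_{N_1})-\frac{\|T\|^2}{2\tau}-\frac{\nu\|X\|^2}2,\\
g(s)&=\varphi_\tau(s+v)-\log v-(1+\mu)\log\Big(1+\frac s{N_2}\Big)+\mu\log\Big(1+\frac s{N_1}\Big)-\nu s.
\end{aligned}$$

Theorem 1 concerns $N_1=N$ and $N_2=v=1$. Up to a constant, $g(s)=f(s+N_1)$ with $u=v-N_1$ and $d=N_2-N_1$.

Call the parameters *regular* if $\sup_{s>-N_1}g=\sup_{s\ge0}g$. In that case, Lemma 1(iv) and Proposition 1 with $A=X+G_{N_1}$ give

$$\mathcal F(T,X)\le\frac n2\sup_{s\ge0}g+\frac1\tau\|X+G_v\|\,\big\|\mathbb E[T|X+G_v]\big\|. \tag{A~9}$$

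We write $\lesssim$ for an inequality that holds up to the error terms of (3). By data processing, the last term of (A~9) is such an error for $v\ge N$. So is $|\langle T,X\rangle|\le\sqrt\Gamma\,\|X+G_N\|$.

Define

$$\delta(v)=\big\|\mathbb E[X|X+G_v,T]-\mathbb E[X|X+G_v]\big\|^2.$$

By F2,

$$\int_1^\infty\frac{\delta(v)}{2v^2}\,dv=I(T;X+G_1)\le\Gamma. \tag{A~10}$$

*Lemma 4) Let $0\le r\le1$, $B=rX+G_v$ and $W=\sqrt{1-r^2}X+G_v'$. The error $e=T-\mathbb E[T|T+B,W]$ satisfies $\langle e,X\rangle\le\|T\|\sqrt{\delta(v)}$.*

*Proof of Lemma 4)* Put $\hat x(B,W)=\mathbb E[X|B,W]$. Its Jacobian in $B$ is $(r/v)\operatorname{Cov}(X|B,W)$, so it is monotone in $B$. Let $B'$ be a conditionally independent copy of $B$ given $(T+B,W)$. Since $e=\mathbb E[B|T+B,W]-B$,

$$\langle e,\hat x(B,W)\rangle=-\tfrac12\big\langle B-B',\hat x(B,W)-\hat x(B',W)\big\rangle\le0.$$

Moreover, $\langle e,X-\hat x\rangle=\langle e,\mathbb E[X|B,W,T]-\hat x\rangle$. The pair $(B,W)$ is an observation equivalent to $X+G_v$, so this term is at most $\|T\|\sqrt{\delta(v)}$. ■

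Call the parameters *tied* if $k:=\tau-v>0$ and there is a finite $s_0\ge k$ such that

$$g'(s_0)=0,\qquad g(s_0)=g(0),\qquad g'(0)\le0.$$

*Lemma 5) For tied parameters, $s_0>k$ and $\sup_{s\ge0}g=g(0)$. If in addition $g'(0)=0$, the parameters are regular.*

*Proof of Lemma 5)* By (A~3), $g$ increases on $[k,s_0]$ and decreases afterwards. On $(-N_1,k]$, the sign of $g'$ is that of (A~2) at $x=s+N_1$. This polynomial is positive at $s=-N_1$, nonpositive at $s=0$ and nonnegative at $s=k$. It is therefore a convex quadratic with roots $r_1\le0\le r_2\le k$.

Thus $g$ increases up to $r_1$, decreases up to $r_2$, and increases up to $s_0$. The equality $g(0)=g(s_0)$ forces $0<r_2<s_0$. If $s_0=k$, then $r_2=k$, which is impossible. If $g'(0)=0$, then $r_1=0$, which gives regularity. ■

***Proof of Theorem 1)*** *Step 1: Reduction to tied parameters.* The functional $\mathcal F$ is nondecreasing in $\tau$ and in $\mu$. We may therefore raise either parameter as long as $g^*$ is unchanged.

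Raise $\tau$ as far as possible. Then $g$ has a maximizer $s_*\in[0,\tau-1]$, since otherwise $\tau$ could be raised further. There are three possibilities.

* Suppose $s_*>0$. Then $s_*+N$ is the first positive root of (A~2), so $g$ increases on $(-N,s_*)$. The parameters are regular.
* Suppose $\tau=1$. Then $\Phi_1(X+G_1)=h(X+G_1)$, and Lemma 1(iv) gives
$$\mathcal F\lesssim\mu[I(X;X+G_N)-I(X;X+G_1)]-\nu\|X\|^2/2.$$
The entropy power of $X+G_N$ is $N+s$ for some $s\in[0,\|X\|^2/n]$. By F1, the right side is at most $ng^*/2$.
* Suppose $s_*=0$ and $\tau>1$. Raise $\mu$ as long as zero remains a maximizer. This leaves $g^*=g(0)$ unchanged. It stops at a finite $\mu$, where either $g'(0)=0$, or $g'(0)<0$ and a second maximizer $s_0>0$ appears. In the first case, $N$ is the first positive root of (A~2), and the parameters are regular. In the second case $s_0>\tau-1$, by the first possibility, and the parameters are tied.

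Regular parameters are covered by (A~9). It remains to treat tied parameters with $g'(0)<0$.

*Step 2: Exchanging part of $T$ for noise.* Increase $v$ from one, keeping $s_0,N_1,N_2$ and $\mu$ fixed. Define functions of $v$ by

$$j=\frac1{s_0+v},\qquad\tau=k+v,\qquad\zeta=\frac k{1-\tau j},$$

$$\frac{dk}{dv}=-\frac{k(2\zeta+v)}{\zeta^2},\qquad\frac{d\nu}{dv}=-j^2.$$

Direct calculation gives

$$\frac1\zeta+j=\frac{s_0j}k,\qquad\frac d{dv}\frac k\tau=-\frac{s_0^2j^2}k,\qquad\frac d{dv}\Big(\log\tau-\frac k\tau\Big)=2j-vj^2. \tag{A~11}$$

Hence $g(0)$ and $g(s_0)$ have the same derivative $2j-vj^2-1/v$ in $v$, and $g'(s_0)$ remains zero. The parameters stay tied until $g'(0)=0$ or $\nu=0$.

One of these events occurs while $k>0$. Indeed, $k\,dk/dv\le-v(s_0-k)^2j^2$, so $k$ would reach zero at a finite $v$. If $\nu\ge0$ up to that point, (A~3) would make the limit of $g'(0)$ positive. We stop at the first event.

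Let $T_v=\sqrt{k(v)/k(1)}\,T$ and $Y=T_v+X+G_v$. Put $\rho=\mathbb E[G_v|Y]/v$ and $e=T_v-\mathbb E[T_v|Y]$. By F2,

$$2\frac d{dv}h(Y)=\|\rho\|^2-\frac{2\zeta+v}{\zeta^2}\langle\rho,T_v\rangle.$$

Since $e$ is orthogonal to $Y$ and $G_v$ is orthogonal to $T_v$,

$$v\langle\rho,T_v\rangle=\|e\|^2+\langle e,X\rangle\le\|T_v-\zeta(\rho-jY)\|^2+\|T_v\|\sqrt{\delta(v)}.$$

The inequality uses the optimality of the conditional mean and Lemma 4 with $r=1$. Expand the square and use $\langle\rho,Y\rangle=n$. This gives

$$2\frac d{dv}h(Y)\ge2jn-\Big\|\frac{s_0j}kT_v+j(X+G_v)\Big\|^2-\frac{\|T_v\|\sqrt{\delta(v)}}{\zeta^2}.$$

Together with (A~11), we obtain

$$\frac d{dv}\big[2\mathcal F(T_v,X)-ng(0)\big]\ge-\frac{2s_0j^2}k\langle T_v,X\rangle-\frac{\|T_v\|\sqrt{\delta(v)}}{\zeta^2}.$$

Integrate over the compact range of $v$ and use (A~10). The initial value of $\mathcal F-\frac n2g(0)$ is then $\lesssim$ its final value.

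If we stopped at $g'(0)=0$, Lemma 5 and (A~9) complete the proof. Otherwise we have tied parameters with $\nu=0$ and $v>1$. We rename $T_v$ as $T$, which does not increase $\|T\|$ or $\Gamma$.

*Step 3: Revealing part of $X$.* For $0\le\sigma<1/v$, put $r=\sqrt{1-v\sigma}$, and define $\tilde N_i$ by

$$\sigma+r^2/\tilde N_i=1/N_i,\qquad i=1,2.$$

Then $\tilde N_1<\tilde N_2<v$. Let $\tilde{\mathcal F}$ and $\tilde g$ use these noise levels, with the same $v,\tau,\mu$ and with $\nu=0$.

The substitution $\tilde s=r^2s/(1+\sigma s)$ gives

$$1+\frac{\tilde s}{\tilde N_i}=\frac{1+s/N_i}{1+\sigma s},\qquad1+\frac{\tilde s}v=\frac{1+s/v}{1+\sigma s}.$$

Hence $\tilde g(\tilde s)=g(s)$ whenever $\tilde s\ge k$. Also $\tilde g(0)=g(0)$. The new parameters are thus tied as long as $\tilde s_0\ge k$ and $\tilde g'(0)\le0$.

As $\sigma\to1/v$, we have $\tilde s_0\to0$. Lemma 5 excludes $\tilde s_0=k$ for tied parameters, so $\tilde g'(0)$ vanishes first. Fix this value of $\sigma$. The new parameters are regular.

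Let $W=\sqrt{1-r^2}X+G_v'$. We claim that

$$I(T,X;T+X+G_v)\lesssim I(T,X;T+rX+G_v,W). \tag{A~12}$$

By (A~10), there is $v'\in[v,v+\epsilon]$ with $\delta(v')\le2(v+\epsilon)^2\Gamma/\epsilon$. Replacing $v$ by $v'$ lowers the left side by at most $n\epsilon/2$, and does not raise the right side. At noise level $v'$, regard the right side as a function of $r$. It equals the left side at $r=1$. By F2 and Lemma 4, its derivative is

$$\langle e,X\rangle/v'\le\|T\|\sqrt{\delta(v')}.$$

Integration from $r$ to one proves (A~12).

Finally, $I(X;X+G_{N_i})=I(X;W)+I(X;rX+G_{\tilde N_i}|W)$. The terms $I(X;W)$ cancel in $\mathcal F$, because their coefficients sum to zero. Hence $\mathcal F(T,X)$ is $\lesssim$ the average of $\tilde{\mathcal F}(T,rX)$ under the conditional laws given $W$.

Apply (A~9) to each conditional law. The pair $(rX+G_v,W)$ is equivalent to $X+G_v$, so $\|\mathbb E[T|rX+G_v,W]\|^2\le\Gamma$. The Cauchy–Schwarz inequality now gives $\mathcal F(T,X)\lesssim\frac n2g(0)$. Together with Steps 1 and 2, this proves (3). ■
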